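# Forward Loss Correction Makes Fully Grown Decision Trees Consistent Under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sztukiewicz, Good and Dubrawski showed that forward loss correction does not alter the structure of a decision tree. Their argument allows leaves to hold negative probabilities. We study the correction when leaf values must be probability vectors, and reach the opposite conclusion. For two classes and any fixed dimension, under a weak learning assumption, the corrected greedy tree stops growing by itself and its clean error decays polynomially in the sample size. It needs no pruning, depth limit or minimum leaf size. Conversely, every concave impurity that yields consistent fully grown trees must be affine on exactly the same two end intervals as the corrected one. With five or more classes, a single corrected entropy tree is inconsistent, while corrected one-versus-rest trees remain consistent.

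## INTRODUCTION AND RELATED WORK

A decision tree grown with Gini gain or information gain until no split helps will fit every label, including the wrong ones. Forward correction (Patrini et al., 2017) is a standard remedy for label noise in neural networks. Sztukiewicz et al. (2024) examined it for trees. Their main theorem says that, whenever the optimal leaf value is the mean label, the correction leaves the loss of every tree structure unchanged. They also argued that symmetric losses stall growth, and concluded that these forms of loss design do not help trees. Feng et al. (2026) reached a similarly negative conclusion for flexible models: minimizers of the corrected empirical loss memorize noise even when the transition matrix is exact.

Existing positive results control the tree from outside. Ghosh et al. (2017) show that Gini splits tolerate symmetric binary noise when nodes contain many samples. Blanc et al. (2022) tolerate adversarial noise whose rate is small compared with the target error. Klusowski and Tian (2024) obtain consistency by limiting depth or pruning. Decatur (1997) gave an early study of tree induction under class-dependent noise.

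The idea that a loss can itself stop growth appears in Wilton and Ye (2024), who characterize when "conservative" losses have zero gain. Relatedly, Wilton et al. (2022) observed that clipping an unbiased risk estimate reduces overfitting in positive-unlabeled trees. To our knowledge, no earlier result shows that a choice of loss alone makes a fully grown tree consistent at a constant noise rate.

We prove that forward correction does so, and that the shape it gives to the impurity is necessary.

## THEORETICAL ANALYSIS

Let there be $K$ classes, and let $\Delta$ be the probability simplex. The transition matrix $T$ is invertible, and its $k$th column is the law of the observed label when the clean label is $k$. Write $\mathcal L(q,r)=\sum_kq_k\mathcal L(e_k,r)$. We consider lower semicontinuous losses for which $r=q$ is the unique minimizer. The ordinary and forward-corrected impurities are

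$$G(q)=\mathcal L(q,q),\qquad G_T(q)=\min_{v\in\Delta}\mathcal L(q,Tv).$$

Let $q_A$ be the mean observed label in a node $A$. For an impurity $I$, the gain of splitting $A$ into $A_1,A_2$ is

$$|A|I(q_A)-|A_1|I(q_{A_1})-|A_2|I(q_{A_2}).$$

The **fully grown tree** takes an axis-parallel split of largest gain at each node. It makes a leaf exactly when no split has positive gain. Thresholds are midpoints, and ties are resolved by any fixed rule that uses only the data in the node.

**Invariance holds exactly when the corrected leaf means are probabilities.** The following observation identifies the range of the earlier theorem.

**Proposition 1.** *For every tree, $\sum_A|A|G_T(q_A)\ge\sum_A|A|G(q_A)$, where the sums run over leaves. Equality holds if and only if $T^{-1}q_A\in\Delta$ for every leaf.*

See Appendix A.1. Sztukiewicz et al. use the leaf value $T^{-1}q_A$ whether or not it lies in $\Delta$, which gives equality for all trees. In the method of Patrini et al., predictions are probability vectors. The distinction matters in a region with a single clean class, because there $T^{-1}q_A$ fluctuates around a vertex of $\Delta$.

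**Forward correction makes the fully grown tree consistent.** Let $K=2$ and identify a label distribution with the probability of label 1. The $n$ training examples are i.i.d. The feature vector $X$ has a density on $[0,1]^d$ bounded above and away from zero. The clean label is $f(X)\in\{0,1\}$.

The matrix $T$ produces label 1 with probability $a$ from class 0 and with probability $b$ from class 1, where $0<a<b<1$. We assume that $G$ is $C^2$ on $(0,1)$ with $G''<0$, as Gini impurity and entropy are. Then $G_T$ equals $G$ on $[a,b]$ and continues along its tangents on $[0,a]$ and $[b,1]$. A leaf predicts 0 if $q_A\le a$ and 1 if $q_A\ge b$. Its prediction in between will not matter.

We use a weak learning assumption of the form in Blanc et al. (2022), which descends from Kearns and Mansour (1999).

**(W)** There is $\gamma>0$ such that every rectangle $R\subseteq[0,1]^d$ of positive volume has a coordinate threshold $h$ with
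$$|\operatorname{Cov}(f(X),h(X)\mid X\in R)|\ge\gamma\operatorname{Var}(f(X)\mid X\in R).$$

This holds for all step functions in one dimension. With independent features it holds for all targets that are monotone in each coordinate, including all halfspaces (Appendix A.6).

**Theorem 1.** *Assume (W) and fix $\kappa>0$. There are $\nu>0$ and $C<\infty$, independent of $n$, with the following property. If*
$$|P(y=1\mid X=x)-a-(b-a)f(x)|\le n^{-\kappa}\quad\text{for all }x,$$
*then the fully grown tree $\hat f_n$ for $G_T$ satisfies*
$$\mathbb E[\text{number of leaves}]\le Cn^{1-\nu},\qquad P(\hat f_n(X)\ne f(X))\le Cn^{-\nu}.$$

Here the error probability is over the training sample and an independent test point. The hypothesis includes the case where $T$ is exactly the true transition matrix.

Appendices A.2 and A.3 give the proof. A tree that memorizes every label still minimizes the corrected loss, so the theorem is a property of greedy growth. There is also no margin to exploit: the expected label in a region of class 0 is exactly $a$, the point where $G_T$ stops being affine.

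We show that a typical large node of pure noise sends a fixed fraction of its points into one leaf. We also show that the preference of greedy splitting for end cuts (Breiman et al., 1984) sends few points directly into very small nodes. An induction over scales turns these facts into a polynomial bound.

**No other shape of impurity works.** Minimizing any loss over leaf values gives a concave impurity. For a continuous concave $I$ on $[0,1]$, set
$$a_I=\max\{u:I\text{ is affine on }[0,u]\},\qquad b_I=\min\{u:I\text{ is affine on }[u,1]\}.$$

**Theorem 2.** *Let $X$ be uniform on $[0,1]$, and let the noise have exactly the parameters $a,b$. If $(a_I,b_I)\ne(a,b)$, there is a target $f$ with at most two jumps for which the fully grown tree for $I$ has*
$$\liminf_n P(\hat f_n(X)\ne f(X))>0.$$

Appendix A.4 contains the proof. The theorem rules out the usual alternatives.

- Uncorrected Gini impurity and entropy have $(a_I,b_I)=(0,1)$.
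- Backward correction of Gini impurity multiplies all gains by $(b-a)^{-2}$, so it gives the uncorrected partition.
- A symmetric loss has $\mathcal L(0,v)+\mathcal L(1,v)$ constant. Its impurity is affine on both $[0,\frac12]$ and $[\frac12,1]$, so $a_I\ge b_I$.
- Forward correction with any other fixed parameters has the wrong affine intervals.

In particular, forward correction with fixed parameters is consistent for all step targets **if and only if** those parameters are the true ones.

**Many classes require a reduction to two.** Suppose each label is replaced, with probability $\eta\in(0,1-1/K)$, by a uniformly chosen different label. The indicator of each class then has binary noise with $a=\eta/(K-1)$ and $b=1-\eta$. If every class indicator satisfies (W), Theorem 1 and a union bound give polynomially small error for $K$ one-versus-rest trees. A single multiclass tree behaves differently.

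**Theorem 3.** *Let $K\ge5$, let $X$ be uniform on $[0,1]$, and let the clean label be constant. For every such $\eta$, the fully grown tree for cross-entropy, forward-corrected with the true $T$, has $\liminf_nP(\hat f_n(X)\neq f(X))>0$.*

Here each leaf predicts the largest coordinate of its loss-minimizing value. The proof, in Appendix A.5, uses a theorem on Brownian pursuit.

## CONCLUSION

Restricting leaf values to probabilities turns forward correction from an operation that cannot affect tree structure into a consistent stopping rule. For two classes, its two affine intervals are necessary for any concave impurity to achieve this. The guarantee assumes deterministic clean labels and an accurate transition matrix. The exponent from our proof is small and has not been optimized, and we report no experiments. Single entropy trees with three or four classes, and multiclass Gini trees, remain open.

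## A THEORY AND PROOFS

Positive constants $c,C$ may change between occurrences. They depend only on fixed parameters such as $d,a,b,G,\gamma$ and the density bounds. We write $\ell=\log n$ and $u^+=\max(u,0)$, and take $n$ large.

### A.1 Tree fitting with the corrected loss

**Proof of Proposition 1.** We have $\mathcal L(q,Tv)\ge\mathcal L(q,q)$, with equality exactly when $Tv=q$. The minimum over $\Delta$ is attained. Summing over leaves proves the claim. ∎

For two classes and $0<r<1$, the affine function $\mathcal L(\cdot,r)$ lies above $G$ and touches it at $r$. Hence $\mathcal L(q,r)=G(r)+G'(r)(q-r)$. Minimizing over $r\in[a,b]$ gives the tangent description of $G_T$.

**Boxes.** Almost surely, the sample has no ties in any coordinate. A *box* is the set of sample points in an axis-parallel rectangle. A *direction* is one of the $2d$ orders obtained by sorting a coordinate upward or downward. A *prefix* of a box is an initial segment in some direction, and a *slab* is a set of consecutive points in some direction. Both are boxes.

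For a rectangle $R$, let $|R|$ be its number of sample points. The relative deviation inequalities for VC classes (see Boucheron et al., 2005) give, with probability at least $1-1/n$, simultaneously for all $R$ and $j\in\{0,1\}$,

$$\big|\#\{i:x_i\in R,\ f(x_i)=j\}-nP(X\in R,\ f(X)=j)\big|\le C(\sqrt{|R|\ell}+\ell).\tag{1}$$

Consequently, for $R\subseteq[0,1]^d$,

$$|R|\le C(n\operatorname{vol}R+\ell),\qquad n\operatorname{vol}R\le C(|R|+\ell).\tag{2}$$

Until the end of A.3, we condition on features satisfying (1).

**Gains.** Define
$$S(A)=\sum_{i\in A}(y_i-a),\qquad s_A=\frac{S(A)}{|A|},\qquad \psi(s)=G(a)+G'(a)s-G_T(a+s).$$
Extended affinely to $\mathbb R$, the function $\psi$ is $C^1$, convex and nondecreasing. It vanishes for $s\le0$, satisfies $c\le\psi''\le C$ on $(0,b-a)$, and is affine afterward.

The gain of splitting $P$ into children $E$ is
$$g=\sum_E|E|\psi(s_E)-|P|\psi(s_P)=\sum_E|E|\int_{s_P}^{s_E}(s_E-u)\psi''(u)\,du.$$
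Each term in the last sum is nonnegative. Thus, if $s_P\le(b-a)/2$, cutting off any nonempty proper prefix $E$ has gain

$$g\ge c\,\frac{\big((S(E)-|E|s_P^+)^+\big)^2}{|E|}.\tag{3}$$

Call the children *low* and *high*, written $L,H$, so that $s_L\le s_P\le s_H$. Monotonicity gives $g\le|H|(\psi(s_H)-\psi(s_P))$. Since $\psi'(s)\le Cs^+$,

$$g\le C\frac{(S(H)^+)^2}{|H|},\qquad g\le Cs_H^+\,|L|(s_P-s_L).\tag{4}$$

In particular, every split made by the tree has $S(H)>0$.

### A.2 Growth on pure noise

Let $Z,t$ be positive integers, with $Z$ larger than a suitable constant. A box $Q$ is *$(Z,t)$-regular* if every box $B\subseteq Q$ has the following properties.

- **(R1)** $|S(B)|\le Z\sqrt{\max(|B|,t)}$.
- **(R2)** Fix any direction, sign $\sigma$, and $\theta\ge Z^2\sqrt t$. At most $Z\theta\sqrt{|B|}$ points $x\in B$ are such that every slab $I$ of $B$ beginning at $x$ has $\sigma S(I)\le\theta$.

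Regularity passes to sub-boxes. Taking $\theta=\sqrt{|B|}/(2Z)$ shows that, if $|B|\ge Z^7t$, then in each direction $B$ has slabs $I_+,I_-$ with

$$S(I_+)>\frac{\sqrt{|B|}}{2Z},\qquad S(I_-)<-\frac{\sqrt{|B|}}{2Z}.\tag{5}$$

**Lemma 1.** *If the labels are independent Bernoulli$(a)$, a fixed box $Q$ fails to be $(Z,t)$-regular with probability at most $C(2+|Q|/t)^Ce^{-cZ}$.*

*Proof.* Along each coordinate, divide $Q$ into $\lceil |Q|/t\rceil$ consecutive layers of at most $t$ points. A *grid box* is specified by a consecutive range of layers in each coordinate. There are at most $(2+|Q|/t)^{2d}$ grid boxes. Every box $B\subseteq Q$ lies in a grid box $\hat B$ such that $\hat B\setminus B$ is a disjoint union of at most $2d$ boxes, each inside a layer.

Within a layer, the maximum of $|S|$ over boxes has mean at most $C\sqrt t$, by the chaining bound for VC classes. By bounded differences, it is at most $Z\sqrt t/(8d)$ except with probability $e^{-cZ^2}$. For each grid box, Hoeffding's inequality gives $|S(\hat B)|\le\frac Z2\sqrt{|\hat B|/(2d+1)}$ except with probability $2e^{-cZ^2}$. These bounds together imply (R1).

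For (R2), fix a grid box of size $m$, a direction, a sign and $\theta'\ge1$. Let $\xi_1,\xi_2,\ldots$ be the values $\sigma(y_i-a)$ read backward, continued by independent copies. Set $D_0=0$ and $D_j=(D_{j-1}+\xi_j)^+$. Then $D_j$ is the positive part of the largest signed sum of a slab beginning at the $j$th point from the end. We must count the visits of $D$ to $[0,\theta']$.

Choose $\varphi$ with $\varphi'(u)=\min((u+1)^+,\theta'+2)$. It is nondecreasing and convex, with $\varphi''=1$ on $(-1,\theta'+1)$. Therefore
$$\mathbb E[\varphi(D_{j+1})-\varphi(D_j)\mid D_j]\ge\tfrac12a(1-a)\mathbf 1\{D_j\le\theta'\}.$$
Over $m$ steps, $D$ changes by at most twice the largest absolute partial sum of the increments. This has mean at most $C\sqrt m$. Since $\varphi$ is $(\theta'+2)$-Lipschitz, the expected number of visits in $m$ steps is at most $C\theta'\sqrt m$, from any starting value.

By Markov's inequality and the strong Markov property, the number of visits exceeds $Ck\theta'\sqrt m$ with probability at most $2^{-k}$. It is thus at most $Z\theta'\sqrt m/8$ except with probability $e^{-cZ}$. Take a union bound over grid boxes, directions, signs, and values $\theta'=2^i\sqrt t\le4\sqrt{|Q|}$ with $i\ge0$.

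Now consider any $B$ and $\theta$. If $\theta\ge\sqrt{|B|}$, (R2) is trivial. Otherwise $|B|>Z^4t$, so $|\hat B|\le2|B|$. Intersecting a slab of $\hat B$ with $B$ changes its sum by at most $Z\sqrt t\le\theta$. Every point counted in (R2) is therefore counted for $\hat B$ with some fixed $\theta'\in[2\theta,4\theta)$. There are at most $Z\theta\sqrt{|B|}$ such points. ∎

**Lemma 2 (a large leaf).** *If $A$ is $(Z,t)$-regular and $|A|\ge Z^{30}t$, the tree grown from $A$ has a leaf with at least $Z^{-20}|A|$ points.*

*Proof.* Call a node $P$ *depleted* if $S(P)\le-\sqrt{|P|}/(8Z)$. Consider a node with $|P|\ge Z^{10}t$. By (R1), $|s_P|\le Z/\sqrt{|P|}\le Z^{-4}$.

Suppose $P$ is not depleted, and put $\theta=\sqrt{|P|}/(2Z)$. One of the slabs in (5) has $\big|S(I)-|I|s_P\big|>\theta$. A slab is a difference of two prefixes. Hence some proper prefix or its complement, say $E$, has $S(E)-|E|s_P>\theta/2$. Since $S(P)>-\theta/4$, we get $S(E)-|E|s_P^+\ge\theta/4$. By (3), $P$ is split with gain

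$$g\ge cZ^{-2}.\tag{6}$$

Next, whenever $P$ is split, its low child has $|L|\ge Z^{-9}|P|$. Otherwise (R1) gives $|S(L)|\le Z^{-7/2}\sqrt{|P|}$. If $P$ is depleted, this contradicts $S(L)<S(P)$. If it is not, then
$$s_H\le 2Z/\sqrt{|P|},\qquad |L|(s_P-s_L)\le2Z^{-7/2}\sqrt{|P|},$$
so (4) gives $g\le CZ^{-5/2}$, contradicting (6).

Follow low children from $A$ to a leaf $F$. Both $s$ and $S$ decrease along this path. We may assume that it reaches a first node $B$ with $|B|\le Z^{-6}|A|$. By the preceding paragraph, $|B|\ge Z^{-15}|A|\ge Z^{15}t$. Also
$$S(B)\le|B|s_A\le Z^{-2}\sqrt{|B|}.$$

Let $B'$ be the first node from $B$ onward that is depleted or has size at most $|B|/2$. It exists by (6). We claim that $S(B')\le-c\sqrt{|B|}/Z$. This is immediate if $|B'|>|B|/2$. Otherwise, the high children removed between $B$ and $B'$ have total size at least $|B|/2$. By (4) and (6), each has $S(H)\ge c\sqrt{|H|}/Z$. Their sums total at least $c\sqrt{|B|}/Z$, which proves the claim for large $Z$.

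Thus $S(F)\le-c\sqrt{|B|}/Z$. By (R1), $\max(|F|,t)\ge Z^{-5}|B|>t$, so $|F|\ge Z^{-20}|A|$. ∎

We next control end cuts. Assume $t\ge\ell$ and put $w=Z^{30}t$. Call a node *tiny* if it has at most $t$ points, and *big* if it has more than $w^2/t=Z^{60}t$ points. A *window* is a sequence of consecutive splits of big nodes,
$$P_{i-1}=P_i\sqcup E_i\quad(1\le i\le k),\qquad \sum_i|E_i|\le w.$$
A direction is *used* if some $E_i$ is cut off as a prefix in that direction. For a used direction $e$, let $B_e$ be the first $2w$ points of $P_0$.

**Lemma 3 (few tiny children).** *Suppose a window satisfies:*

1. *$s_{P_i}\le2Z\sqrt t/w$ for $0\le i<k$;*
2. *$B_e$ is $(Z,t)$-regular for every used direction $e$.*

*Then its tiny sets $E_i$ have total size at most $CZ^{-3}w$.*

*Proof.* In a used direction $e$, the first $w$ points of any $P_i$ lie in $B_e$. Moreover, $P_0\setminus P_i$ is a union of prefixes of $P_0$, one for each direction used so far, each of size at most $w$. Removing their overlaps in a fixed order leaves at most $2d$ disjoint boxes.

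Below, $P=P_{i-1}$ and $E=E_i$.

*Step 1: if $E$ is the low child, then $g\le CZ^{-13}$.* We have
$$|E|(s_P-s_E)\le2Z\sqrt t+Z\sqrt w\le2Z\sqrt w.$$
It follows that $s_H\le s_P+4Z\sqrt w/|P|\le3Z\sqrt t/w$. Now apply (4).

*Step 2: if $S(E)\le0$, then $|E|\ge w/(16Z^4)$.* Such an $E$ is the low child. Apply (5) to the first $w$ points of $P$ in the direction of $E$. This gives a prefix $J$ with $|J|\le w$ and $|S(J)|>\sqrt w/(4Z)$. By (R1), $|J|>w/(16Z^4)$.

If $S(J)>0$, then (3) gives a gain of at least $cZ^{-2}$. This contradicts Step 1 and the greedy choice. Hence $S(J)<-\sqrt w/(4Z)$.

If now $|E|<w/(16Z^4)$, then (R1) gives $S(J)<S(E)$. Thus $P\setminus J$ has fewer points and a larger sum than $P\setminus E$, whose sum is positive. The function $m\psi(S/m)$ is nonincreasing in $m$ and strictly increasing in $S>0$. Since $\psi(s_J)=\psi(s_E)=0$, cutting off $J$ has strictly larger gain. This again contradicts the greedy choice.

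*Step 3: tiny cuts with $g>Z^{-10}$.* By Step 2, at most $16Z^4$ of the $E_i$ have nonpositive sum. Each such sum is at least $-Z\sqrt w$. Also, $\sum_iS(E_i)=S(P_0\setminus P_k)\le2dZ\sqrt w$. Therefore
$$\sum_iS(E_i)^+\le CZ^5\sqrt w.$$
A tiny $E$ with $g>Z^{-10}$ is the high child, by Step 1. By (4), $S(E)\ge cZ^{-5}|E|/\sqrt t$. These sets have total size at most $CZ^{10}\sqrt{tw}=CZ^{-5}w$.

*Step 4: tiny cuts with $g\le Z^{-10}$.* Let $E$ be such a cut in direction $e$. Take $x\in E$ and any slab $I$ of $B_e$ beginning at $x$ in that direction.

Write $I\cap P=J\setminus J'$, where $J,J'$ are prefixes of $P$, $|J|\le2w$ and $J'\subseteq E$. The greedy choice and (3) give $S(J)\le4Z\sqrt t+CZ^{-5}\sqrt w$. By (R1), $|S(J')|\le Z\sqrt t$.

Earlier cuts in direction $e$ removed no point of $I$. Neither did cuts in the opposite direction, since $|P_0|>3w$. Thus $I\setminus P$ is a disjoint union of at most $2d$ boxes, each inside the intersection of $B_e$ with a prefix of $P_0$ of size at most $w$ along another coordinate.

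Each such intersection has at most $Ct$ points. To see this, let $R$ be the bounding rectangle of $P_0$. By (2), $\operatorname{vol}R\ge c|P_0|/n$, and the two prefixes occupy strips of $R$ of volume at most $Cw/n$. The strips meet in volume at most $Cw^2/(n|P_0|)\le Ct/n$. Applying (2) again gives the count.

It follows that $S(I)\le CZ\sqrt t+CZ^{-5}\sqrt w\le Z^{-4}\sqrt w$. Apply (R2) to $B_e$ with $\theta=Z^{-4}\sqrt w$. There are at most $\sqrt2Z^{-3}w$ such points $x$ per direction. Together with Step 3, this proves the lemma. ∎

**Counting windows.** In the tree grown from $A$, call the smaller child at each split *light*, breaking ties arbitrarily. Decompose the tree into paths that follow the other child. On each path, consider the splits of big nodes whose light child has at most $w$ points, and group them greedily into maximal windows.

Every window except the last, together with the next split, removes more than $w$ points. A path whose top node is big and has size $m$ therefore has at most $2m/w+1\le3m/w$ windows. Sizes at least halve between successive tops containing a given point. The total number of windows is thus at most

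$$C\frac{|A|}{w}\log\Big(2+\frac{|A|}{Z^{60}t}\Big).\tag{7}$$

Every tiny child of a big node occurs in one of them.

**Containers.** Nodes depend on the labels, so we compare them with a fixed family of rectangles. For $k\in\mathbb Z_{\ge0}^d$, a *container of shape $k$* is a product of intervals
$$[i_j2^{-k_j},(i_j+2)2^{-k_j}]\cap[0,1],\qquad 0\le i_j<2^{k_j},\quad i_j\in\mathbb Z.$$
Its *scale* is $M=n2^{-|k|}$, where $|k|=\sum_jk_j$.

A box $A$ *fits* this container $Q$ if $A\subseteq Q$ and the $j$th side of its bounding rectangle has length in $(2^{-k_j-1},2^{-k_j}]$ for every $j$. Every box with at least two points fits some container. By (2), if $A$ fits $Q$ and $\max(|A|,M)\ge\ell^2$, then $|A|$, $|Q|$ and $M$ agree up to constant factors. In that case at most $C$ disjoint boxes fit $Q$.

Let $V(A)$ be the number of leaves grown from $A$.

**Lemma 4.** *Let the labels be independent Bernoulli$(a)$. There is $\alpha>0$ such that, for large $n$ and every $t\ge\ell^2$,*
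$$\mathbb E\max_{\mathcal A}\sum_{A\in\mathcal A}V(A)\le C\ell^{d+5}nt^{-\alpha},$$
*where $\mathcal A$ ranges over families of disjoint boxes with more than $t$ points each.*

*Proof.* Choose a small $\alpha$ for which $\alpha^{-1/40}$ is a power of two. Constants in this proof do not depend on $\alpha$. We fix $\alpha$ first and then take $n$ large. Put
$$r=1+1/\alpha,\qquad \Lambda=\ell^5,\qquad v(A)=\frac{V(A)}{|A|^{1-\alpha}},\qquad Y(Q)=\max_{A\text{ fits }Q}v(A),$$
with an empty maximum equal to zero.

We will show that $\|Y(Q)\|_r\le\Lambda$ for every container. This suffices. Indeed, the boxes in $\mathcal A$ fit containers with $M\ge ct$. There are at most $C\ell^d$ such shapes and $n/M$ containers per shape, and each container contributes at most $CM^{1-\alpha}Y(Q)$.

We use induction on the scale. If $M\le\ell^4$, then $Y(Q)\le|Q|\le\Lambda$. Suppose $M>\ell^4$, and let $A$ fit $Q$. Its *pieces* are the maximal nodes $B$ of its tree with $u_B:=|B|/|A|\le\alpha^8$. At most $\alpha^{-8}$ leaves lie outside the pieces. Hence

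$$Y(Q)\le\alpha^{-8}+\Lambda F+U,\tag{8}$$

where, with maxima over $A$ fitting $Q$,
$$F=\max_A\sum_Bu_B^{1-2\alpha},\qquad U=\max_A\sum_Bu_B^{1-\alpha}\big(v(B)-\Lambda u_B^{-\alpha}\big)^+.$$

*Bounding $F$.* Call a sufficiently large power of two $Z$ *admissible* if $Z^{200}\le M$. Put $t_Z=\lfloor Z^{-61}M\rfloor\ge\ell$. Call $Z$ *good* if the sample in $Q$ is $(Z,t_Z)$-regular. By Lemma 1, an admissible $Z$ is good except with probability $Ce^{-cZ}$.

For good $Z$, every big node has $s_P\le Z/\sqrt{|P|}\le Z\sqrt{t_Z}/w$. Thus Lemma 3 applies to all windows. By (7), the tiny children of big nodes have total size at most $|A|/Z$.

Let $Z_*$ be the least power of two that is at least $\alpha^{-9}$ and such that all admissible $Z\ge Z_*$ are good. The tail bound above gives $\mathbb EZ_*^{3200}\le C\alpha^{-C}$. We claim that

$$\sum_{B:u_B\le u}u_B\le CZ_*u^{1/200}\qquad(0<u\le1).\tag{9}$$

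We may assume $u\ge1/|A|$. Take a small constant $c$. If $cu^{-1/200}<Z_*$, the claim is trivial. Otherwise, let $Z\ge Z_*$ be the largest power of two not exceeding $cu^{-1/200}$. For small enough $c$, this $Z$ is admissible and $u|A|\le Z^{-61}M$. The pieces in (9) are then tiny. Their parents are big, because their sizes exceed $\alpha^8|A|\ge M/Z$. The sum in (9) is at most $1/Z$, as required.

Summing (9) over dyadic $u$ gives $\sum_Bu_B^{1-1/400}\le CZ_*$. Put $\sigma=\max_A\sum_Bu_B\le1$. Hölder's inequality yields
$$F\le\sigma^{1-800\alpha}(CZ_*)^{800\alpha},\qquad F^r\le\sigma^{r/2}(CZ_*)^{1600}.$$

If $Z=\alpha^{-1/40}$ is good, Lemma 2 gives every fitting $A$ a leaf of size at least $\sqrt\alpha|A|$. This leaf lies outside the pieces, so $\sigma\le1-\sqrt\alpha$. By Cauchy–Schwarz,
$$\mathbb EF^r\le C\alpha^{-C}\Big(e^{-\alpha^{-1/2}}+Ce^{-c\alpha^{-1/40}}\Big)^{1/2}\le\tfrac12$$
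for small $\alpha$. Therefore $\|F\|_r\le2^{-1/r}\le1-\alpha/4$.

*Bounding $U$.* A contributing piece has $|B|\ge v(B)>\Lambda$. It fits a container $Q'$ that meets $Q$ and has shape $k'\ge k$ coordinatewise. With $j=|k'|-|k|$, the numbers $2^{-j}$ and $u_B$ agree up to constants. In particular $2^{-j}\le C\alpha^8$, so $j\ge1$ and the induction hypothesis applies to $Q'$. Thus
$$U\le C\sum_{j:\,2^{-j}\le C\alpha^8}2^{-j(1-\alpha)}\sum_{Q'}\xi_{Q'},\qquad \xi_{Q'}=\big(Y(Q')-\Lambda(c2^j)^\alpha\big)^+,$$
where the inner sum runs over all such containers at level difference $j$. This family does not depend on the labels. Since $\alpha(r-1)=1$,
$$\|\xi_{Q'}\|_r\le\Lambda,\qquad \mathbb E\xi_{Q'}\le\frac{\mathbb EY(Q')^r}{(\Lambda(c2^j)^\alpha)^{r-1}}\le C\Lambda2^{-j}.$$

For each $j$ there are at most $(j+1)^d$ shapes, with at most $C2^j$ relevant containers of each shape. Containers of one shape fall into $3^d$ families of pairwise disjoint sets. Within a family the $\xi_{Q'}$ are independent, because $Y(Q')$ uses only labels in $Q'$.

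For independent variables and $r\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum(\xi-\mathbb E\xi)\Big\|_r\le C\sqrt r\Big(\sum\|\xi\|_r^2\Big)^{1/2}.$$
Consequently,
$$\|U\|_r\le C\Lambda\sqrt r\sum_{j:\,2^{-j}\le C\alpha^8}(j+1)^d2^{-j(1/2-\alpha)}\le C\Lambda\alpha^{3/2}.$$

By (8), $\|Y(Q)\|_r\le\alpha^{-8}+\Lambda(1-\alpha/4+C\alpha^{3/2})\le\Lambda$ for small $\alpha$ and large $n$. This closes the induction. ∎

Exchanging the labels 0 and 1 gives the corresponding lemmas for Bernoulli$(b)$ labels.

### A.3 Proof of Theorem 1

Put $\varepsilon=n^{-\kappa}$. There are at most $(n+1)^{2d}$ boxes. Hoeffding's inequality shows that, with probability at least $1-1/n$, all of them satisfy

$$\Big|S(A)-(b-a)\sum_{i\in A}f(x_i)\Big|\le C\sqrt{|A|\ell}+\varepsilon|A|.\tag{10}$$

Let $p_A$ be the fraction of clean labels equal to 1 in $A$, and put $\pi_A=\min(p_A,1-p_A)$. For a large constant $C_1$, call $A$ *mixed* if $\pi_A^2\ge C_1(\ell/|A|+\varepsilon^2)$. The *frontier* consists of the maximal nodes that are not mixed.

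**Lemma 5.** *Under (1), (10) and (W), every mixed node is split. For some $\beta>0$, the frontier has at most $Cn^{1-\beta}$ nodes, and*
$$\sum_{A\text{ in the frontier}}|A|\pi_A\le C(\ell n^{1-\beta}+\varepsilon n).$$

*Proof.* Let $A$ be mixed. Write $m=|A|$, $\pi=\pi_A$ and $\delta=\sqrt{\ell/m}+\varepsilon\le2\pi/\sqrt{C_1}$.

Apply (W) to the bounding rectangle of $A$. By (1), the conditional variance and covariances differ from their sample versions by at most $C\delta$. Some prefix $E$ therefore has
$$|E|\,|p_E-p_A|\ge\gamma m\pi/2-Cm\delta.$$
For large $C_1$, (10) gives $|E|\,|s_E-s_A|\ge cm\pi$. It also gives $s_A\in[c\pi,b-a-c\pi]$. The larger side of this split has a value of $s$ at distance at least $c\pi$ from $s_A$. The integral formula for the gain yields $g\ge cm\pi^2$. In particular, $A$ is split.

Let the chosen children be $A_1,A_2$, with $\tau=|A_1|/m\le1/2$. By $\psi''\le C$ and (10),
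$$cm\pi^2\le g\le Cm\tau(1-\tau)(p_{A_1}-p_{A_2})^2+Cm\delta^2.$$
The last term can be absorbed when $C_1$ is large.

Let $x$ and $z$ be the fractions of the clean minority and majority classes sent to $A_1$, and put $h=|x-z|$. Then
$$\tau=\pi x+(1-\pi)z,\qquad |p_{A_1}-p_{A_2}|=\frac{\pi(1-\pi)h}{\tau(1-\tau)}.$$
Hence $h^2\ge c\tau$, $z\le2\tau$ and $x+z\le Ch$.

We use the square-root potential of Kearns and Mansour (1999), with a modified size weight:
$$\Psi(A)=|A|^{1-\beta}\sqrt{p_A(1-p_A)}.$$
It satisfies
$$
\begin{aligned}
\frac{\Psi(A_1)+\Psi(A_2)}{\Psi(A)}
&=\tau^{-\beta}\sqrt{xz}+(1-\tau)^{-\beta}\sqrt{(1-x)(1-z)}\\
&\le1-\tfrac12(\sqrt x-\sqrt z)^2+(\tau^{-\beta}-1)\sqrt{xz}+2\beta\tau .
\end{aligned}
$$
Here $(\sqrt x-\sqrt z)^2\ge ch$, $\sqrt{xz}\le Ch\tau^{1/4}$ and $\tau\le Ch$. Also, $\sup_{0<\tau\le1}\tau^{1/4}(\tau^{-\beta}-1)\to0$ as $\beta\to0$. For a small fixed $\beta\le1/4$, the ratio is therefore at most $1-ch$.

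Since $h\ge cm^{-1/2}$ and $\Psi(A)\ge cm^{3/4}\sqrt\pi\ge c\sqrt m$, each split above the frontier lowers the total potential by at least $c$. The initial potential is at most $n^{1-\beta}$. This bounds both the number of these splits, up to a constant, and the total potential of the frontier.

Finally, a frontier node has either $\pi_A\le C\varepsilon$ or $\pi_A\le C\sqrt{\ell/|A|}$. In the second case,
$$|A|\pi_A\le C\ell^{1/4}|A|^{3/4}\sqrt{\pi_A}\le C\ell\,\Psi(A).$$
Summing proves the lemma. ∎

**Comparison with pure noise.** Using independent uniform variables $U_i$, realize the labels as $y_i=\mathbf 1\{U_i\le P(y=1\mid x_i)\}$. Define
$$y_i^0=\mathbf 1\{U_i\le a\},\qquad y_i^1=\mathbf 1\{U_i\le b\}.$$
A frontier node has *type $j$* if its clean majority is $j$, with ties resolved arbitrarily. Call one of its points *exceptional* if $y_i\ne y_i^j$.

By a Chernoff bound, with probability at least $1-1/n$, at most $2\varepsilon n+C\ell$ points have $y_i\ne y_i^{f(x_i)}$. Together with Lemma 5, this gives a fixed $\zeta>0$ such that the numbers of frontier nodes and exceptional points are both at most $N=n^{1-\zeta}$.

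Take $Z=t=\lceil n^{\zeta/200}\rceil$. Then $w=Z^{31}$, big nodes have more than $Z^{61}$ points, and $N\le CnZ^{-200}$. By Lemma 1, with probability at least $1-1/n$, the whole sample is regular for $y^0$ and satisfies the mirrored condition for $y^1$. All failure events so far have total probability $O(1/n)$. They contribute $O(1)$ to the expected number of leaves.

**Counting leaves.** By symmetry, consider the subtrees below frontier nodes of type 0. They have at most $n/Z^{61}$ big leaves. Every other leaf lies in a maximal node of these subtrees that is not big. Call those nodes *pieces*.

Pieces that are frontier nodes or contain an exceptional point have at most $2NZ^{61}$ points in total. Each remaining tiny piece has a big parent, so it occurs in a window. There are three cases.

- *Both hypotheses of Lemma 3 hold.* By (7), these windows account for at most $Cn\ell Z^{-3}$ points of tiny pieces.

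- *Hypothesis 1 fails.* Computed with $y^0$, every big node has $s_P\le Z\sqrt t/w$. Some $P_i$ must therefore have an exceptional fraction greater than $Z\sqrt t/w$. As $|P_0|\le2|P_i|$, the exceptional fraction in $P_0$ is at least $1/w$. The maximal nodes with this property are disjoint and contain at most $wN$ points in total.

- *Hypothesis 2 fails.* Some $B_e$ contains an exceptional point $x$. Say that $x$ *witnesses* a split if it is among the first $2w$ points of the parent in the direction of the light child. Either $x$ witnesses the first cut of the window in direction $e$, or it was removed earlier in the window and witnesses that removal.

  At each witnessed split, $x$ either enters the light child or its rank in that direction strictly decreases. The first event happens at most $\log_2n$ times. Ranks never increase, so the second happens at most $2d\cdot2w$ times. There are therefore at most $CwN$ such windows, removing at most $Cw^2N$ points.

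The pieces considered so far contain at most $Cn\ell Z^{-3}$ points, and hence at most that many leaves.

Every other piece has more than $t$ points and no exceptional point. Its subtree is exactly the one grown from $y^0$. These pieces are disjoint, so Lemma 4 bounds their expected contribution by $C\ell^{d+5}nZ^{-\alpha}$. The total number $V$ of leaves thus satisfies $\mathbb EV\le Cn^{1-\nu'}$ for some $\nu'>0$.

**Bounding the error.** No leaf has mean in $(a,b)$. Such a node has at least two points, and cutting off its first point has positive gain because $G_T$ is strictly concave near its mean.

Let a leaf $A$ have cell $R$ and $q_A\le a$. By (10), it contains at most $C(\sqrt{|A|\ell}+\varepsilon|A|)$ points of clean class 1. By (1),
$$nP(X\in R,\ f(X)=1)\le C(\ell\sqrt{|A|}+\varepsilon|A|).$$
The analogous bound holds when $q_A\ge b$. Summing over leaves and applying Cauchy–Schwarz bounds the clean error by $C(\ell\sqrt{V/n}+\varepsilon)$. Taking expectations proves Theorem 1 for any positive $\nu<\min(\nu'/2,\kappa,1)$. ∎

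### A.4 Proof of Theorem 2

After exchanging the labels if necessary, there are two cases.

**Case 1: $a_I>a$.** Let $f$ indicate the interval of length $\rho=\min(1/4,(a_I-a)/8)$ centered at $1/2$. With probability tending to one, each outer interval has at least $n/3$ sample points and the middle interval has at most $4\rho n/3$. Given such features, every prefix in either direction has expected mean label at most $a+4\rho\le(a+a_I)/2$.

The first $k$ and last $k$ labels are all zero with probability $(1-a)^{2k}$. Conditional on this, Hoeffding's inequality bounds the probability that some prefix has mean above $a_I$ by
$$2\sum_{j>k}e^{-j(a_I-a)^2/2}.$$
For a large fixed $k$, this is at most $1/2$. If all prefix means are at most $a_I$, every gain at the root is zero. The tree is then constant and has error at least $\rho$.

**Case 2: $a_I<a$ and $b_I\ge b$.** Let $f=0$. Consider a leaf with mean $q\in(0,1)$. Cutting off its first point has zero gain, so $I$ is affine between that point's label and $q$. Thus every leaf has mean at most $a_I$ or at least $b$.

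The overall mean tends to $a$. With probability tending to one, leaves predicting 1 therefore contain at least $\rho n$ points, where $\rho=(a-a_I)/2$.

It remains to pass from sample points to test error. Each gap between consecutive sample points is shorter than $\rho/(8n)$ with probability at most $\rho/8$. With probability at least $3/4$, at most $\rho n/2$ gaps are this short. The cell containing a sample point includes the adjacent half of the following gap. On the intersection of these events, the error is at least $(\rho n/2-1)\rho/(16n)$, which stays bounded away from zero. ∎

### A.5 Proof of Theorem 3

Let the clean class be 1, and write $u_1=1-\eta>u_0=\eta/(K-1)$.

At a leaf, all gains vanish. A loss-minimizing leaf value therefore also minimizes the loss on every prefix and suffix. For a single point with label $j$, the unique minimizer is $e_j$. Hence the leaf value is $e_j$, where $j$ is the label of its first point.

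For a set with class counts $n_1,\dots,n_K$, differentiation toward $e_k$ shows that $e_1$ can be optimal only if
$$W^{(k)}:=n_1/u_1-n_k/u_0\ge0\qquad(k\ge2).$$
Along the ordered sample, $W=(W^{(2)},\dots,W^{(5)})$ is a centered random walk with bounded steps. Distinct coordinates have correlation $u_0/(u_0+u_1)\le1/2$. Let $P_m$ be the probability that all four coordinates stay nonnegative for $m$ steps.

**A bound on $P_m$.** We use the following result of Ratzkin and Treibergs (2009). Let four Brownian motions start at distance one on the same side of a fifth, all independent and standard. The probability that none meets the fifth by time $s$ is $O(s^{-\theta_0})$ for some $\theta_0>1$.

The four gaps in that problem have correlation $1/2$. By Slepian's inequality and scaling, the Brownian limit of $W$ stays coordinatewise at least $-\rho$ on $[0,1]$ with probability at most $C\rho^{2\theta_0}$.

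Fix $\rho_0>0$. Donsker's theorem, applied at finitely many dyadic values of $\rho$, gives

$$P(W_j\ge-\rho\sqrt m\text{ coordinatewise for all }j\le m)\le C\rho^{2\theta_0}\tag{11}$$

for all $\rho\ge\rho_0$ and all sufficiently large $m$. The constant $C$ does not depend on $\rho_0$.

Choose $1<\theta<\theta_1<\theta_0$ and a large integer $L$. Define
$$J_i=\big(1+L^{-i/2}\|W_{L^i}\|_\infty\big)^{2\theta_1}\mathbf 1\{W_j\ge0\text{ for all }j\le L^i\}.$$
Condition on the walk up to time $L^i$, suppose $J_i>0$, and put
$$\rho=L^{-1/2}\big(1+L^{-i/2}\|W_{L^i}\|_\infty\big)\ge L^{-1/2}.$$
The next increment, divided by $L^{(i+1)/2}$, has moments of each order bounded independently of $i$ and $L$. If $\rho\le1$, Hölder's inequality and (11) bound the conditional mean of $J_{i+1}$ by $C\rho^{2\theta_1}$ for large $i$. If $\rho>1$, the moment bounds alone give the same estimate. Thus, for large $L$ and then large $i$,
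$$\mathbb EJ_{i+1}\le CL^{-\theta_1}\mathbb EJ_i\le L^{-\theta}\mathbb EJ_i.$$
It follows that $P_m\le Cm^{-\theta}$.

**Counting errors.** A fixed run of $m$ points can be a correctly labeled leaf only if its first half, read forward, and its last half, read backward, both keep $W$ nonnegative. By independence, this has probability at most $P_{\lfloor m/2\rfloor}^2$. The expected number of points in correct leaves longer than $k$ is therefore at most
$$Cn\sum_{m>k}m^{1-2\theta}\le n/4$$
for a large fixed $k$.

Let $N$ count points in incorrect leaves, and let $N'$ count correct leaves. By Markov's inequality, $N+kN'\ge n/2$ with probability at least $1/2$.

Every correct leaf has $W^{(2)}\ge1/u_1$, because its first label is 1 and the remaining points form a suffix. The whole sample has $W^{(2)}=o(n)$ in probability. Hence $N/u_0\ge N'/u_1-o(n)$.

Together, these inequalities give $N\ge cn$ with probability at least $1/2-o(1)$. The gap argument at the end of A.4 then bounds the expected test error away from zero. ∎

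### A.6 Targets satisfying (W)

In one dimension, suppose $f$ has $J\ge1$ jumps. Up to a null set, it is a constant plus a signed sum of $J$ thresholds $h_j$. On any interval, $\operatorname{Var}f=\sum_j\pm\operatorname{Cov}(f,h_j)$. Thus (W) holds with $\gamma=1/J$. Constant targets satisfy (W) trivially.

Now suppose the features are independent and, after reversing coordinates as needed, $f$ is nondecreasing in each. Cut a rectangle at its conditional medians into $2^d$ equally likely cells. Let $p$ be the mean of $f$ on the rectangle. The cell means form a monotone function $F$ on $\{0,1\}^d$.

Depending on the value of $f$ at the median point, either $F(\mathbf 0)=0$ or $F(\mathbf 1)=1$. In both cases $F(\mathbf 1)-F(\mathbf 0)\ge\min(p,1-p)$. Some edge of the cube therefore has increment at least $p(1-p)/d$. The covariance of $f$ with the corresponding median threshold is one quarter of the average of $2^{d-1}$ nonnegative edge increments. Hence (W) holds with $\gamma=1/(d2^{d+1})$. ∎
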